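# A DICHOTOMY FOR FRACTIONAL LOCATION PROBLEMS WITH SIDE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**—Some location problems that are NP-hard for the net profit criterion become easy when the ratio of profit to investment is maximized instead. We determine when this happens for all models built from a fixed finite list of local profit terms, local investment terms and local hard constraints, with finitely many options per site and a positive fixed cost for every open site. In each such model, finding a profitable plan of maximum ratio is either polynomial or NP-hard. If the constraints allow all sites to stay closed, the two cases are separated by a decidable condition, and in every easy case the optimal ratio is obtained from feasibility tests and a constant number of linear programs. If moreover each site is simply open or closed, there are only two nontrivial easy classes. If a constraint can force a site to open, or an initial investment is allowed, every nontrivial fractional problem is polynomially equivalent to its net profit version.

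**Key words:** discrete location, fractional programming, valued constraint satisfaction, computational complexity.

## 1. INTRODUCTION

A location plan can be judged by its net profit or by its profitability index, the ratio of profit to investment. The parametric methods of Dinkelbach (1967) and Megiddo (1979) turn algorithms for the first criterion into algorithms for the second. Barros, Frenk and Gromicho (1997) showed that there is no converse. Uncapacitated facility location is NP-hard, yet with nonnegative profits a single facility maximizes the index. They also found that the one-facility property can fail after small changes to the model, and that a second echelon leaves only a decomposition. This raises the question of exactly which models have an easy fractional version.

For the net profit criterion the corresponding question has been answered in the theory of valued constraint satisfaction. There one fixes the types of local terms and constraints, and lets the input apply them to arbitrary sites. Cohen *et al.* (2006) classified the models with two options per site. Thapper and Živný (2016), building on Kolmogorov *et al.* (2015), classified those without hard constraints. The general case follows from Kozik and Ochremiak (2015), Kolmogorov *et al.* (2017), Bulatov (2017) and Zhuk (2020).

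These theorems do not settle the fractional problem. Their hardness proofs compare the optimum with a threshold, whereas the parametric approach only asks whether some plan beats opening nothing. Particular ratio problems have been studied, such as densest subgraph (Charikar, 2000) and quadratic ratios (Bhaskara *et al.*, 2012). Fulla *et al.* (2019) classified two-option problems in which constant plans are forbidden, again for an additive objective.

In this paper we classify the fractional problem in the same framework, for any finite set of options and any local hard constraints, assuming positive fixed costs. Suppose that opening nothing is always feasible. Call a set of options *tame* if the *unprofitable* inputs, restricted to these options and with some decisions fixed, satisfy the algebraic tractability condition for net profit. We prove that the fractional problem is polynomial if every profitable input has a profitable plan within one tame set, and NP-hard otherwise.

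The main difficulty is the algorithm. Being unprofitable is a property of a whole input and not of its separate terms, so the known algorithms do not apply. We represent an optimal solution of a linear relaxation as an integral plan on a finite cover of the input, a device familiar from decoding (Koetter and Vontobel, 2003). From the cover we build penalties that vanish on the relaxed solution and make every term tractable.

The framework does not include global constraints, such as a budget, or geometric restrictions on which sites interact.

Section 2 introduces the models and the known results that we use. Section 3 proves hardness. Section 4 gives the algorithm and the main result, Theorem 4.6. Section 5 treats open-or-closed decisions, examples, and models with compulsory investment.

The optimal value of a problem $(P)$ is written $\vartheta(P)$. NP-hardness refers to polynomial-time Turing reductions.

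## 2. FRACTIONAL PROGRAMMING AND VALUED CONSTRAINTS

A *model* consists of a finite set $D$ of options, where $0\in D$ means "closed", and three finite lists:

- *profit patterns*, functions $D^r\to\mathbb Q$ that vanish at the zero tuple;
- *investment patterns*, functions $D^r\to\mathbb Q_{\ge0}$ that vanish at the zero tuple;
- *relations*, nonempty subsets of $D^r$.

The arity $r$ may vary within each list. The investment patterns always include $\iota$, given by $\iota(0)=0$ and $\iota(b)=1$ for $b\ne0$. **Until Proposition 5.4 we assume that every relation contains the zero tuple.**

An input has a finite set $V$ of sites. A *plan* is a vector $x\in D^V$, and its *support* is its set of open sites. A *term* is a pattern applied to a tuple of sites, and a *constraint* is a relation applied to a tuple of sites. Sites may be repeated in a tuple. The input lists some constraints and gives a profit $B$ and an investment $K$. These are nonnegative rational combinations of profit terms and of investment terms, respectively, and $K$ contains a positive multiple of $\iota(x_v)$ for each $v$. The fractional problem is

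$$\max\left\{\frac{B(x)}{K(x)} : x\ne0 \text{ satisfies the constraints}\right\}. \tag{F}$$

To solve (F) is to report that no feasible plan has $B(x)>0$, or else to return an optimal plan.

A *net cost* is a function $I=K-B$ of this form, except that the fixed costs may be zero. We put $I(x)=\infty$ for infeasible $x$. Net costs are closed under sums, positive multiples and merging of sites. The net profit problem, denoted (L), is to minimize a net cost. We call $I$ *negative* if $I(x)<0$ for some $x$, and *nonnegative* otherwise. For rational $\lambda\ge0$,

$$\vartheta(F)>\lambda\iff \lambda K-B\text{ is negative}. \tag{1}$$

Sites that occur only in constraints may be declared *hidden*. Plans and supports then refer to the remaining sites, and a plan is feasible if it has a feasible extension. For $0\in S\subseteq D$, a plan is *$S$-feasible* if it has a feasible extension in which all options, visible and hidden, belong to $S$. A *zero* of $I$ is a plan with $I(x)=0$.

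An operation $g:S^p\to S$ is *idempotent* if $g(a,\dots,a)=a$, and *cyclic* if $g(a_1,\dots,a_p)=g(a_2,\dots,a_p,a_1)$. It acts on plans site by site. A probability distribution $\omega$ on operations *improves* a function $f:S^n\to\mathbb Q\cup\{\infty\}$ if

$$\mathbb E_{g\sim\omega}\,f\big(g(x^1,\dots,x^p)\big)\le\frac1p\sum_{j=1}^p f(x^j) \tag{2}$$

whenever the right side is finite. Improvement is preserved by adding functions and by minimizing over variables. It is also preserved by restricting a variable to a set closed under the operations in the support of $\omega$.

For a sum $f=\sum_t f_t$ of such functions, the *basic relaxation* chooses a probability distribution $\nu_v$ on $S$ for each variable. It also chooses a distribution $\nu_t$ on the finite-cost arguments of each $f_t$, with marginals $\nu_v$. It minimizes $\sum_t\mathbb E_{\nu_t}f_t$. We use the following published results.

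**Theorem 2.1.** *Let $\Delta$ be a finite set of functions on a finite set $S$ with values in $\mathbb Q\cup\{\infty\}$, and let $p>|S|$ be prime. Consider sums of functions from $\Delta$ in which some variables may be fixed to constants.*

*(a) If no distribution on idempotent cyclic $p$-ary operations improves all of $\Delta$, then computing the minimum of such a sum is NP-hard.*

*If such a distribution exists, then:*

*(b) whether the minimum is finite can be decided in polynomial time;*

*(c) the basic relaxation has the same value as the sum, once each variable is restricted to the values that it takes in solutions of finite cost.*

Part (a) is due to Kozik and Ochremiak (2015). For this form of it, which uses the cyclic terms theorem of Barto and Kozik (2012), see Kolmogorov *et al.* (2017). Part (b) is due to Bulatov (2017) and Zhuk (2020), and part (c) to Kolmogorov *et al.* (2017).

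From now on we fix a prime $p>|D|$.

**Definition 2.2.** A set $S$ with $0\in S\subseteq D$ is *tame* if there is a distribution $\omega_S$ on idempotent cyclic operations $S^p\to S$ such that (2) holds for every nonnegative net cost and all $S$-feasible plans $x^1,\dots,x^p$. We fix such an $\omega_S$ and call the members of its support the *operations of $S$*.

A family of sets $S$ is *covering* if every negative net cost is negative at an $S$-feasible plan for some $S$ in the family.

Nonnegativity in this definition refers to all plans over $D$. Neither notion changes if hidden sites are made visible.

**Lemma 2.3.**

*(a) Deciding whether a net cost is negative reduces to (F).*

*(b) If $S$ is tame and $J$ is nonnegative, then the $S$-feasible plans of $J$, and the $S$-feasible zeros of $J$, are closed under the operations of $S$.*

*(c) Let $J$ be nonnegative with a zero that opens the site $u$, and suppose that $J-\varepsilon\iota(x_u)$ is a net cost for some $\varepsilon>0$. Then every covering family contains an $S$ for which $J$ has an $S$-feasible zero that opens $u$.*

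*(d) The tame sets can be computed from the model, and it is decidable whether they form a covering family.*

*Proof.* (a) Let $d$ be a common denominator of the values of the weighted terms. Add $\iota(x_v)/(2d|V|)$ to $K$ for each $v$. This does not change whether $K-B$ is negative. Now use (1) with $\lambda=1$.

(b) This is immediate from (2).

(c) Decrease $\varepsilon$ below the least positive value of $J$. Then $J-\varepsilon\iota(x_u)$ is negative exactly at the zeros of $J$ that open $u$.

(d) In (2) we may merge sites $v$ with the same column $(x^1_v,\dots,x^p_v)$, and merging preserves nonnegativity. So tameness need only be tested on net costs with at most $|D|^p$ sites. Likewise, by merging the sites that share an option in a negative plan, covering need only be tested on net costs with at most $|D|$ sites.

A bounded set of sites carries finitely many terms and constraints. For each choice of constraints, the weights giving a nonnegative net cost form a rational polyhedral cone, and it suffices to impose (2) on its generators. Tameness is therefore a finite linear system in $\omega_S$. Failure of covering is, for each choice of constraints, a finite Boolean combination of linear inequalities in the weights. □

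## 3. HARD FRACTIONAL LOCATION PROBLEMS

To transfer hardness from Theorem 2.1(a) we must simulate constants and a threshold, although every site may stay closed. We do this with a group of sites that any negative plan has to open. Its construction adapts the usual passage to the core of a constraint language.

**Proposition 3.1.** *If the tame sets do not form a covering family, then (F) is NP-hard.*

*Proof.* Consider the covering families that are closed under taking subsets containing $0$, and let $\mathcal F$ be one with the fewest members. Its maximal members also form a covering family, so one of them, $S$, is not tame. In particular $S\ne\{0\}$. Call a plan *admissible* if its options lie in a member of $\mathcal F$. No sites are hidden in this proof.

Since $\mathcal F\setminus\{S\}$ is not covering, there is a negative net cost $I$ whose admissible negative plans all use every option of $S\setminus\{0\}$. Let

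$$\lambda=\max_{x\neq0}\frac{-I(x)}{\sum_v\iota(x_v)}>0,\qquad J=I+\lambda\sum_v\iota(x_v).$$

Then $J$ is nonnegative, and its nonzero zeros are negative for $I$. By Lemma 2.3(c), one of them, $z$, is admissible.

For each $b\in S$, merge the sites with $z_v=b$ into one site $\rho_b$, creating $\rho_0$ if necessary. Add $\iota(\rho_0)$ and call the resulting nonnegative net cost $R(\rho)$. The plan $\rho_b=b$ is a zero of $R$. Every admissible nonzero zero of $R$ has $\rho_0=0$ and uses all of $S\setminus\{0\}$, so it is a permutation of $S$. Let $\Pi$ be the set of these permutations, and put

$$\theta(\rho)=\frac1{|S|-1}\sum_{b\ne0}\iota(\rho_b).$$

Then $0\le\theta\le1$, with $\theta=1$ on $\Pi$, and $R-\varepsilon\theta$ is a net cost for some $\varepsilon>0$.

For a nonnegative net cost $\Phi(y,\rho)$ with further sites $y$, let $m_\Phi(\pi)$ be the minimum of $\Phi(y,\pi)$ over all $y$ with options in $S$. Among those $\Phi$ for which $m_\Phi$ is finite somewhere on $\Pi$, choose $\Phi_0$ so that the set $\Pi_0$ of minimizers of $m_{\Phi_0}$ on $\Pi$ is smallest. Let $m_0$ be the minimum. Every $m_\Phi$ is constant on $\Pi_0$. Otherwise $\Phi_0+\delta\Phi$, with separate further sites and small $\delta>0$, would have fewer minimizers. Fix $\pi\in\Pi_0$.

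The distributions on idempotent cyclic operations form a compact set, and (2) is a closed condition. As $S$ is not tame, some finite set $\Delta$ of nonnegative net costs, restricted to $S$, is therefore improved by none of them. By Theorem 2.1(a) and binary search, it is NP-hard to decide whether a sum over $\Delta$ with fixed variables has minimum less than a given $\tau\ge0$.

Given such a sum, replace each constant $b$ by the site $\rho_{\pi^{-1}(b)}$. We obtain a nonnegative net cost $\Phi$, and the minimum in question is $m_\Phi(\pi)$. With separate further sites for $\Phi_0$ and $\Phi$, put

$$I'=M_2R+M_1(\Phi_0-m_0\theta)+\Phi-\tau\theta .$$

Choose $M_1>0$ so that $M_1(m_{\Phi_0}-m_0)\ge\tau$ on $\Pi\setminus\Pi_0$. Choose $M_2$ so that $M_2\varepsilon$ and every positive value of $M_2R$ exceed $M_1m_0+\tau$. Then $I'$ is a net cost of polynomial size.

If $m_\Phi(\pi)<\tau$, then $I'$ is negative at a plan with $\rho=\pi$. Conversely, suppose that $I'$ is negative, and take an admissible negative plan. By the choice of $M_2$ it has $R(\rho)=0$. It has $\rho\ne0$, because $\Phi_0$ and $\Phi$ are nonnegative. Hence $\rho\in\Pi$, and by the maximality of $S$ the whole plan has its options in $S$. The choice of $M_1$ now gives $\rho\in\Pi_0$, so $m_\Phi(\pi)=m_\Phi(\rho)<\tau$. Lemma 2.3(a) completes the reduction. □

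## 4. EASY FRACTIONAL LOCATION PROBLEMS

**Until Theorem 4.6 we assume that the tame sets form a covering family.**

Given an input, let the sets $V_t$, $t\in T$, consist of the site set of every term and every constraint, every single site, and every pair of sites. Write $B=\sum_tB_t$ and $K=\sum_tK_t$, where $B_t$ and $K_t$ collect the terms with site set $V_t$. Let $E_t(S)$ be the set of restrictions to $V_t$ of $S$-feasible plans. Each constraint by itself is a nonnegative net cost. So, for tame $S$, Theorem 2.1(b) computes every $E_t(S)$ in polynomial time.

Consider the cone of vectors $\mu$ with

$$\mu_t(s)\ge0\qquad \forall t\in T,\ s\in E_t(S)\setminus\{0\}, \tag{3}$$

$$\sum_{s:\,s_v=b}\mu_t(s)=\mu_v(b)\qquad\forall t\in T,\ v\in V_t,\ b\in S\setminus\{0\}. \tag{4}$$

Put $B(\mu)=\sum_{t,s}\mu_t(s)B_t(s)$, and likewise for $K$ and for net costs. Each $S$-feasible plan gives a point of this cone with the same profit and investment. Normalizing as in Charnes and Cooper (1962), we obtain the linear program

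$$\max\{B(\mu): K(\mu)=1,\ (3),(4)\}. \tag{$R_S$}$$

We will show that the best of these programs is exact. Fix a net cost $I$, and suppose that $I(\mu)<0$ at some point of the cone of some tame set. Our aim, reached in Proposition 4.5, is to prove that $I$ is negative.

Let $\lambda>0$ be the maximum of $-I(\mu)$ over all tame sets and all points of their cones with $\sum_{v,b}\mu_v(b)=1$. These points form finitely many rational polytopes, so the maximum is attained and is rational. Put

$$J=I+\lambda\sum_v\iota(x_v)=\sum_tJ_t .$$

Then $J(\mu)\ge0$ on the cone of every tame set. Moreover $J(\mu^0)=0$ at a nonzero integral point $\mu^0$ of one of these cones.

Take a large integer $k$. For each $t$, list $k$ tuples on $V_t$: each nonzero $s$ occurs $\mu^0_t(s)$ times, and the remaining tuples are zero. By (4), the column of $v$ in this list is a rearrangement of a sequence $a_v(1),\dots,a_v(k)$ that does not depend on $t$. Let $G$ be the symmetric group on $\{1,\dots,k\}$. Choose $\pi_{tv}\in G$ so that the $j$th tuple for $t$ is $(a_v(\pi_{tv}(j)))_{v\in V_t}$.

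The *cover* $\tilde J$ is the following net cost on $V\times G$. For each $t\in T$ and $\delta\in G$, place a copy of $J_t$ on the sites $(v,\pi_{tv}\delta)$, $v\in V_t$. We call this set of sites a *cell* of type $t$. Give each cell its own copy of all the constraints of $I$, with new hidden sites in place of $V\setminus V_t$. Thus a plan of the cover is $S$-feasible exactly when its restriction to each cell of type $t$ lies in $E_t(S)$.

We say that $(v,\delta)$ lies *over* $v$. Three facts follow from the construction.

- A feasible plan $y$ of $I$ has a feasible *lift* $(v,\delta)\mapsto y_v$, which is $S$-feasible if $y$ is.
- The *translations* $(v,\delta)\mapsto(v,\delta\gamma)$, for $\gamma\in G$, preserve $\tilde J$ and act transitively on the sites over each $v$.
- For each site $w$ of the cover, $\tilde J-\lambda\iota(x_w)$ is a net cost.

**Lemma 4.1.** *The cover is nonnegative and has a nonzero zero.*

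*Proof.* If $v\in V_t$, each site over $v$ lies in exactly one cell of type $t$. Hence counting the nonzero restrictions of an $S$-feasible plan $x$ to the cells gives a solution $\mu$ of (3), (4) with $J(\mu)=\tilde J(x)$. So $\tilde J(x)\ge0$ when $S$ is tame. Since the tame sets are covering, $\tilde J$ is nonnegative. The plan $(v,\delta)\mapsto a_v(\delta(1))$ is feasible and nonzero, and its value is $(k-1)!\,J(\mu^0)=0$. □

Let $X$ be inclusion-minimal among the supports of nonzero zeros of $\tilde J$. Let $\mathcal Z$ be the set of zeros with support $X$, and let $\mathcal Z_S$ consist of the $S$-feasible ones. The nonnegative net cost

$$H=\tilde J+\sum_{w\notin X}\iota(x_w)$$

has $\mathcal Z\cup\{0\}$ as its set of zeros. So for tame $S$ the set $\mathcal Z_S\cup\{0\}$ is closed under the operations of $S$.

Let $W$ be the set of $v\in V$ over which $X$ has a site, and fix one such site $\hat v\in X$ for each $v\in W$. The translates of $X$ cover $W\times G$. The next three lemmas establish the following property.

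> **(∗)** There are a tame set $S$, a nonempty set $\mathcal C\subseteq\mathcal Z_S$ closed under the operations of $S$, and an $S$-feasible zero $\bar x$ of $\tilde J$ with support $W\times G$, such that for each $v\in W$ all options of $\bar x$ over $v$ belong to $A_v=\{x_{\hat v}:x\in\mathcal C\}$.

The point of (∗) is that the operations never turn members of $\mathcal C$ into the empty plan.

**Lemma 4.2.** *Let $S$ be tame, and let $\sim$ be a symmetric relation on $\mathcal Z_S\cup\{0\}$ that relates $0$ to no member of $\mathcal Z_S$. Suppose that replacing one argument of an operation of $S$ by a related plan always replaces its value by a related plan. Then every connected component of $\sim$ in $\mathcal Z_S$ is closed under the operations of $S$.*

*Proof.* Start from $g(x,\dots,x)=x$ and move the arguments, one at a time, along paths in the component of $x$. The value stays in that component. □

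Call $X$ *rigid* if every feasible plan of the cover that agrees with a member of $\mathcal Z$ at some site of $X$ opens all of $X$.

**Lemma 4.3.** *If $X$ is rigid, then (∗) holds.*

*Proof.* Lemma 2.3(c), applied to $H$, gives a tame $S$ and a plan $z\in\mathcal Z_S$. Call two sites of $W\times G$ adjacent if they share a cell.

Suppose that $w\in X$ is adjacent to a site $w'$ over $v'\in W$. The restriction of $z$ to their cell extends to an $S$-feasible plan $y$ of $I$. The lift of $y$ agrees with $z$ at $w$, so it opens all of $X$, including $\hat v'$. Hence $z_{w'}=y_{v'}\ne0$, and $w'\in X$. Thus $X$ is a union of connected components of $W\times G$.

The restrictions of $z$ to these components are feasible, and their values are nonnegative and sum to $0$. By minimality, $X$ is a single component. Its translates are therefore exactly the components. Put one translate of $z$ on each component, and call the result $\bar x$. No cell meets two components, so $\bar x$ is an $S$-feasible zero with support $W\times G$.

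For $x,x'\in\mathcal Z_S\cup\{0\}$, write $x\sim x'$ if some $S$-feasible plan of the cover agrees with $x$ at a site of $X$ and with $x'$ at a site of $X$. By rigidity, $0$ is related to no member of $\mathcal Z_S$. If $y$ witnesses $x\sim x'$, then $g(\dots,y,\dots)$ witnesses $g(\dots,x,\dots)\sim g(\dots,x',\dots)$. By Lemma 4.2, the component $\mathcal C$ of $z$ is closed under the operations.

For $w\in X$ over $v$, let $z^w$ be the translate of $z$ obtained by moving $w$ to $\hat v$. Its support is $X$, and $z^w_{\hat v}=z_w$. If $w,w'\in X$ are adjacent, the lift considered above witnesses $z^w\sim z^{w'}$. Since $X$ is connected and $z^{\hat v}=z$, every $z^w$ lies in $\mathcal C$. So all nonzero options of $z$ over $v$, and hence all options of $\bar x$ over $v$, belong to $A_v$. □

**Lemma 4.4.** *If $X$ is not rigid, then (∗) holds.*

*Proof.* There are sites $u,w\in X$, a plan $q\in\mathcal Z$ and a feasible plan $y$ with $y_u=q_u$ and $y_w=0$. Fix $u$ and $w$, and let $c$ be the least value of $H(y)$ over all such pairs $(q,y)$. Then $0<c<\infty$, because $y\notin\mathcal Z\cup\{0\}$.

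*Step 1: an implication.* Take two copies of the cover, with plans $x$ and $x'$, and merge their sites $u$. For large $M$,

$$\Phi(x,x')=MH(x)+H(x')-c\,\iota(x_u)+c\,\iota(x'_w)$$

is a net cost with a positive multiple of $\iota(x_u)$ to spare, and it is positive whenever $H(x)>0$. The remaining cases are these.

- If $x=0$, then $\Phi=H(x')+c\,\iota(x'_w)$.
- If $x\in\mathcal Z$ and $x'_w=0$, then $\Phi=H(x')-c\ge0$.
- If $x\in\mathcal Z$ and $x'_w\ne0$, then $\Phi=H(x')$.

So $\Phi$ is nonnegative, and

$$\Phi(x,x')=0\ \text{ and }\ x'_w\ne0\quad\Longrightarrow\quad x,x'\in\mathcal Z. \tag{5}$$

Apply Lemma 2.3(c) to $\Phi+\iota(x'_w)$ at the site $u$. It shows that a pair $(q,y)$ with $H(y)=c$ can be chosen $S$-feasible for a tame $S$. Fix these $S$, $q$ and $y$. The $S$-feasible zeros of $\Phi$ include $(q,y)$ and all $(x,x)$ with $x\in\mathcal Z_S\cup\{0\}$.

*Step 2: the operations on $q$ and $0$.* For $U\subseteq\{1,\dots,p\}$ and $g\sim\omega_S$, let $q^U$ be the value of $g$ with $q$ in the positions of $U$ and $0$ elsewhere. It lies in $\mathcal Z_S\cup\{0\}$. Applying (2) to $\iota(x_w)$ gives $\Pr[q^U\ne0]\le|U|/p$.

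Now put $y$ instead of $0$ in the positions outside $U$. The value of $g$ then has option $q_u$ at $u$ and option $q^U_w$ at $w$. Its cost under $H$ is therefore at least $c$ whenever $q^U=0$. By (2), its expected cost is at most $c(1-|U|/p)$. The two bounds give

$$\Pr[q^U\ne0]=|U|/p. \tag{6}$$

For $U\subseteq U'$, apply $g$ to the zeros $(q,q)$ on $U$, $(q,y)$ on $U'\setminus U$ and $(0,0)$ elsewhere. By (5), $q^U\ne0$ implies $q^{U'}\ne0$.

Cyclicity gives $q^{\{1\}}=q^{\{2\}}$, so $q^{\{1\}}\ne0$ implies $q^{\{2,\dots,p\}}\ne0$. By (6), there is thus an operation $g^+$ of $S$ for which $q^{\{1\}}$ and $q^{\{2,\dots,p\}}$ are both nonzero. There is also an operation $g^-$ for which both are zero.

*Step 3: distinct translates of $X$ are disjoint.* Let $q'$ be a translate of $q$ with support $X'\ne X$, and suppose that $w_0\in X\cap X'$. By minimality, no nonzero zero of $\tilde J$ is supported in $X\cap X'$. So for large $M$,

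$$\Psi=M\Big(\tilde J+\sum_{w'\notin X\cap X'}\iota(x_{w'})\Big)-\iota(x_{w_0})$$

is a nonnegative net cost. Apply (2) to $\Psi$ and the plans $q,q',\dots,q'$.

The function $\tilde J$ vanishes on the arguments and on the value. At a site outside $X\cap X'$, the column of arguments is zero, $(b,0,\dots,0)$ or $(0,b,\dots,b)$, where $b$ is a nonzero option of $q$. By (6), the term $\iota$ at such a site contributes equally to both sides of (2). What remains of (2) says that every operation of $S$ opens $w_0$.

Hence $g^-(q,q',\dots,q')$ is a nonzero zero of $\tilde J$. By the choice of $g^-$ it is supported in $X\cap X'$, a contradiction.

*Step 4: the set $\mathcal C$.* Relate two plans of $\mathcal Z_S\cup\{0\}$ if they agree at a site of $X$. Lemma 4.2 applies to this relation. Let $\mathcal C$ be the component of $q$, and write $\equiv$ for membership of the same component. Put $x\vee x'=g^+(x,x',\dots,x')$.

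Let $x\in\mathcal Z_S$ be a translate of $q$. It uses the same options as $q$, so $0\vee x$ and $x\vee0$ belong to $\mathcal Z_S$. The pair $(q\vee x,\ y\vee x)$ is a zero of $\Phi$, and its second plan agrees with $0\vee x$ at $w$. By (5) both of its plans lie in $\mathcal Z_S$, and they agree at $u$. The same argument works with the arguments of $\vee$ exchanged. Therefore

$$q\vee x\equiv0\vee x,\qquad x\vee q\equiv x\vee0. \tag{7}$$

Let $q'$ be any translate of $q$ with support $X$. Operations commute with translations, so (7) also holds with $q'$ in place of $q$. Hence

$$q=q\vee q\equiv q\vee0\equiv q\vee q'\equiv0\vee q'\equiv q'\vee q'=q'.$$

Thus $\mathcal C$ is invariant under the translations that preserve $X$. By Step 3, these include every translation that moves a site of $X$ into $X$. So every nonzero option that a member of $\mathcal C$ takes over $v$ belongs to $A_v$.

Finally, the maps $x\mapsto x\vee0$ and $x\mapsto0\vee x$ send $q$ into $\mathcal C$, by (7), and they preserve agreement at a site. So they send $\mathcal C$ into itself. Take translates $q_1,\dots,q_n$ of $q$ whose supports partition $W\times G$, and put

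$$\bar x=(\cdots(q_1\vee q_2)\vee\cdots)\vee q_n .$$

This is an $S$-feasible zero of $\tilde J$. On the support of $q_i$ it is obtained from $q_i$ by repeated use of the two maps, so there it is a translate of a member of $\mathcal C$. This proves (∗). □

We can now return from the cover to the original sites.

**Proposition 4.5.** *If $I(\mu)<0$ for a solution $\mu$ of (3), (4) belonging to a tame set, then $I$ is negative.*

*Proof.* Take $S$, $\mathcal C$ and $\bar x$ from (∗), and fix $r\in W$. The set $A_r$ is closed under the operations of $S$ and does not contain $0$. Define penalties on $S$ by $h_v=\iota$ for $v\notin W$, and

$$h_v(b)=\min\{H(x): x\text{ is $S$-feasible},\ x_{\hat v}=b,\ x_{\hat r}\in A_r\}\qquad(v\in W),$$

where an empty minimum is $\infty$. The penalties are nonnegative, and $h_r$ is infinite outside $A_r$. For $v\in W$, the members of $\mathcal C$ show that $h_v$ vanishes on $A_v$. Put

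$$f_t(s)=J_t(s)+M\sum_{v\in V_t}h_v(s_v)\qquad(s\in E_t(S)),$$

and $f_t(s)=\infty$ for all other $s$.

We claim that $\omega_S$ improves each $f_t$ when $M$ is large. Start with $J_t$ and a copy of the constraints of $I$, with the sites outside $V_t$ hidden. For $v\in V_t\setminus W$, add $M\iota(s_v)$. For $v\in V_t\cap W$, take a new copy of the cover with plan $x^v$, merge its site $\hat v$ with $v$, and add

$$M\big(H(x^v)+\iota(x^v_{\hat r})\big).$$

If $s_v\ne0$, the bracket is positive, because a zero of $H$ that opens $\hat v$ also opens $\hat r$. As $J_t(0)=0$, the resulting net cost is nonnegative for large $M$, so $\omega_S$ improves it on $S$. Now restrict each $x^v_{\hat r}$ to $A_r$, on which $\iota$ is constant, and minimize over the added sites. This gives $f_t$ up to an additive constant, which proves the claim.

Let $\nu_t$ be the distribution of the restriction of $\bar x$ to a uniformly random cell of type $t$. Let $\nu_v$ be the distribution of its option at a uniformly random site over $v$. These form a solution of the basic relaxation of $f=\sum_tf_t$. The penalties vanish on it, so its value is $\tilde J(\bar x)/|G|=0$.

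This solution also meets the restriction in Theorem 2.1(c). Indeed, let $\nu_v(b)>0$. Since $\{r,v\}$ is one of the sets $V_t$, there is an $S$-feasible plan $y$ of $I$ with $y_v=b$ and $y_r\in A_r$. Its lift shows that all penalties are finite at $y$, so $f(y)<\infty$.

By Theorem 2.1(c), some plan $y^*$ has $f(y^*)\le0$. This plan is feasible, because the site set of each constraint is one of the $V_t$. It satisfies $J(y^*)\le0$, and it opens $r$ because $y^*_r\in A_r$. Hence $I(y^*)\le-\lambda<0$. □

**Theorem 4.6.** *Consider any model, as defined in Section 2, whose relations all contain the zero tuple.*

*(a) If the tame sets form a covering family, then (F) can be solved in polynomial time. A feasible plan with positive profit exists exactly when $\vartheta(R_S)>0$ for some tame $S$, and in that case*

$$\vartheta(F)=\max_{S\text{ tame}}\vartheta(R_S).$$

*(b) Otherwise (F) is NP-hard.*

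*It is decidable from the model which case holds.*

*Proof.* Part (b) is Proposition 3.1, and decidability is Lemma 2.3(d).

For (a), let $\lambda\ge0$ be rational. If $\lambda K-B$ is negative, then it is negative at an $S$-feasible plan for some tame $S$, so $\vartheta(R_S)>\lambda$. If $\vartheta(R_S)>\lambda$ for a tame $S$, then $\lambda K-B$ is negative by Proposition 4.5. Together with (1), this proves the assertions about the values. The number of programs depends only on the model, and each can be set up and solved in polynomial time.

It remains to find a plan when $\vartheta(F)>0$. While there are more than $|D|$ sites, an optimal plan gives two sites the same option. So some pair of sites can be merged without lowering $\vartheta(F)$, and we find such a pair by trying all of them. When at most $|D|$ sites remain, we enumerate the plans. □

## 5. SPECIAL FRACTIONAL LOCATION PROBLEMS

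When each site is either open or closed, the criterion becomes explicit. We assume that some profit pattern takes a positive value, since otherwise no plan is profitable.

**Theorem 5.1.** *Let $D=\{0,1\}$, let every relation contain the zero tuple, and let some profit pattern take a positive value. Then (F) is polynomial in the following two cases, and NP-hard in all others.*

*(i) Every relation is closed under $(x,y)\mapsto x\wedge\neg y$. For tuples $x,y$ with disjoint supports, $\varphi(x+y)\le\varphi(x)+\varphi(y)$ holds for every profit pattern, and the reverse inequality holds for every investment pattern.*

*(ii) Every relation is closed under componentwise minimum and maximum, the profit patterns are supermodular, and the investment patterns are submodular.*

*Proof.* We may substitute the constant $0$ for a site. Indeed, a nonnegative net cost that uses this constant stays nonnegative when the constant is replaced by a new site with a large fixed cost. Merging the arguments of a profit pattern along a tuple of positive value then gives $-\iota$. So all linear functions are net costs. By Theorem 4.6, it suffices to show that $D$ is tame exactly when (i) or (ii) holds.

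Under (i), the feasible plans are closed under minimum. If $x\le y$ are feasible, so is $y-x$, and a nonnegative $J$ satisfies $J(y)\ge J(x)+J(y-x)\ge J(x)$. Hence the $p$-ary minimum satisfies (2). Under (ii), repeated uncrossing shows that the uniform distribution on the $p$ order statistics satisfies (2).

Now let $D$ be tame and suppose that (i) fails. We first find a nonnegative net cost $J_0$ whose zeros project, on two sites $a$ and $b$, onto $\{(a,b):a\le b\}$.

If a pattern violates (i) at $x,y$, merge the two supports into sites $a$ and $b$ and put $0$ in the other positions. After scaling and adding a linear function we obtain $J_0=a-ab$.

If a relation contains $x$ and $y$ but not $x\wedge\neg y$, merge the positions of $x\wedge\neg y$, $x\wedge y$ and $\neg x\wedge y$ into sites $a,b,c$, and put $0$ in the others. The resulting constraint allows $000$, $110$ and $011$, but not $100$. Under this constraint, take $J_0=c$ if $010$ is allowed, and $J_0=a+c-b$ otherwise.

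By Lemma 2.3(b), every operation of $D$ preserves $a\le b$, so it is monotone. For large $M$, apply (2) to the nonnegative net cost $MJ_0+b-a$, at zeros of $J_0$ with $b=1$. This gives $\mathbb E\,g(a_1,\dots,a_p)\ge\frac1p\sum_ja_j$, and (2) for $\iota$ gives equality. Every net cost becomes nonnegative after adding a large multiple of $\sum_v\iota(x_v)$. Hence $\omega_D$ improves every net cost $I$.

With probability $1/p$ we have $g(1,0,\dots,0)=1$. Cyclicity and monotonicity then give $g(x,y,\dots,y)=\max(x,y)$. With probability $1/p$ we have $g(0,1,\dots,1)=0$, and then $g(x,y,\dots,y)=\min(x,y)$. In all other cases $g(x,y,\dots,y)=y$. So (2) reduces to

$$I(\max(x,y))+I(\min(x,y))\le I(x)+I(y)$$

for feasible $x$ and $y$, which is (ii). □

In case (i), a feasible plan splits into disjoint minimal nonzero feasible plans, and if its index is positive then one of them has an index at least as large. Without constraints these are single facilities. A client with nonnegative profits $c_j$ contributes the pattern $\max_jc_jx_j$, which satisfies (i). So case (i) is the mechanism found by Barros *et al.* (1997). In case (ii), (L) is already polynomial and the parametric approach applies. Theorem 5.1 shows that for these models there is no third mechanism unless P = NP.

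With more options there are further easy models. The first example needs several tame sets, and the second shows the role of the feasibility tests.

**Example 5.2.** Let $D=\{0,1,2,3\}$, where the nonzero options are technologies. The profit patterns are the indicators $[x=b]$ for $b\ne0$ and the indicator $[x=y\ne0]$, and the only investment pattern is $\iota$. Problem (L) contains the three-terminal cut problem, which is NP-hard (Dahlhaus *et al.*, 1994).

The net cost of a plan is the sum of the net costs of its three single-technology parts, so the sets $\{0,b\}$ form a covering family. On each of them all net costs are submodular, so each is tame. Hence (F) is polynomial, although an optimal plan may need arbitrarily many facilities.

**Example 5.3.** Let $D=\{0,1,2\}$, where the nonzero options are operating modes. The profit pattern is $[x\ne0\text{ or }y\ne0]$ and the investment pattern is $\iota$. There are two relations, one for each parity. Each requires three sites to be either all closed, or all open with the number in mode $2$ having that parity. Problem (L) contains vertex cover.

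Let $g$ return $0$ if any argument is $0$. Otherwise let it return $2$ or $1$ according as the number of arguments equal to $2$ is odd or even. Since $p$ is odd, $g$ is idempotent and cyclic and preserves both relations. A net cost depends only on the support of a feasible plan. As in case (i) above, a nonnegative net cost is monotone in this support. So $D$ is tame and (F) is polynomial. Here, deciding whether a profitable plan exists already includes solving linear equations modulo $2$.

Finally, we drop the assumption that investment can be avoided. The next result covers the initial investment considered by Barros *et al.* (1997).

**Proposition 5.4.** *Suppose that some relation excludes the zero tuple, or that the input may add a positive constant to $K$. If some net cost is negative, then (F) and (L) are polynomially equivalent. Otherwise no input has a feasible plan with positive profit.*

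*Proof.* The last assertion holds because $-B$ is a net cost. Problem (F) reduces to (L) by binary search in (1), since a positive optimal index is a rational number of polynomial size.

For the converse, fix a net cost with negative minimum. A positive constant is also available. It is either the initial investment, or the minimum of $\sum_v\iota(x_v)$ under a single constraint that excludes the zero tuple. By adding multiples of these on new sites, we can shift the minimum of any net cost $I$ by any rational amount. The reduction of Lemma 2.3(a) then decides whether $\min I<\tau$ for any given $\tau$. Binary search gives $\min I$, and merging sites as in Theorem 4.6 gives a minimizer. □

Problem (L) is polynomial or NP-hard for every model, by the dichotomy cited in the introduction. Together with Theorem 4.6 and Proposition 5.4, this gives the following result.

**Theorem 5.5.** *For every model with a finite set of options, finite lists of patterns and relations, and positive fixed costs, as defined in Section 2, problem (F) is either solvable in polynomial time or NP-hard. This holds whether or not the relations contain the zero tuple, and with or without an initial investment.*
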